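\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{boxedminipage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}

\title{SelfieBoost Revisited: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the claim that $T$ iterations of SelfieBoost with edge
$\rho\in(0,\frac14)$ reduce the training error to $e^{-\rho T}$. The
claim cannot be proved in full: it is false for every
$\rho<\rho_*\approx0.1535$. We give a short, self-contained argument
that proves it for all $\rho\ge\rho_*$ and yields the optimal
exponential rate for every $\rho$. The same argument proves the
claimed bound for every $\rho$ if one coefficient in the algorithm is
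raised from $\frac12$ to $e-2$, and no smaller coefficient suffices.
\end{abstract}

\section{Introduction}

Boosting turns a small improvement per iteration into an exponentially
small training error. AdaBoost \cite{FreundSc97} does so by building
an ensemble, which is costly to evaluate when its members are deep
networks. The SelfieBoost algorithm of Shalev-Shwartz \cite{selfie}
keeps one network, and replaces it whenever Stochastic Gradient
Descent (SGD) proposes a successor that passes a quadratic test with
edge $\rho$. Theorem~1 of \cite{selfie} states that the training error
after $T$ such replacements is at most $e^{-\rho T}$.

The only argument for this statement that we know of is the original
one; the follow-up \cite{ShalevWe16} concerns another algorithm. That
argument tracks the logarithm of the exponential loss and quotes a
second-order inequality for the log-sum-exp function. However, the
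inequality is false as quoted, and the theorem fails with it. At
$\rho=1/40$, a run on three examples can pass the test forever while
its error stays at $1/3$. The bound also fails at $\rho=0.1$, the value
suggested in \cite{selfie}.

In this paper we therefore do not prove the theorem as printed. We
prove it for exactly those $\rho$ for which it is true, and for all
$\rho$ after a change of one constant in the algorithm. The proof
dispenses with the logarithmic potential and with the quoted
multivariate inequality. It needs only a parabola lying above $e^z$ on
$[-1,1]$, which we verify on the spot. The rest of the paper shows
that the result cannot be improved.

Our tools are classical. Bounding the error by a product of
normalizing factors is the analysis of AdaBoost
\cite{FreundSc97,SchapireSi99}, on which \cite{selfie} also builds.
Bounds such as $e^z\le1+z+(e-2)z^2$ are standard for exponential
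weights (see for example \cite{Auer02,shalev2011online}). The device
of a parabola that touches the exponential at one point and meets it
at an endpoint, together with the matching two-point distribution, is
due to Bennett \cite{Bennett62}. Our counterexamples are in the spirit
of the short cycles of AdaBoost \cite{Rudin04} and of lower bounds for
boosting by independent errors \cite{Freund95}. We have not found the
failure of the theorem, or the correct rate, in earlier work.

\section{The SelfieBoost Algorithm}

Fix examples $(x_1,y_1),\ldots,(x_m,y_m)\in\reals^d\times\{\pm1\}$.
They are \emph{realizable} if some network $f^*$ has margins
$y_if^*(x_i)\ge1$ for all $i$. Our upper bounds do not assume this,
and our lower bounds hold even with it. We state the algorithm with a
free coefficient $\kappa\ge0$ on the quadratic term. The algorithm of
\cite{selfie} is the case $\kappa=\frac12$, in which the objective is,
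up to an affine change, the weighted least-squares criterion of Gentle
AdaBoost \cite{Friedman00}.

\begin{center}
\begin{boxedminipage}{0.88\linewidth}
\begin{center}\textbf{\texttt{SelfieBoost}} with coefficient $\kappa$\end{center}
\textbf{Input:} an edge $\rho\in(0,\frac14)$, a horizon $T$, and a network $f_1$\\
\textbf{for} $t=1,\ldots,T$\\
\hspace*{1em} let $D$ be the distribution on $[m]$ with $D_i\propto e^{-y_if_t(x_i)}$\\
\hspace*{1em} for a candidate $g$, let $z_i=y_i(f_t(x_i)-g(x_i))$ be the margin lost on example $i$\\
\hspace*{1em} run SGD on $z_i+\kappa z_i^2$, with indices sampled from $D$, to seek $g$ such that
\begin{equation}\label{eqn:test}
\sum_{i=1}^m D_i\,(z_i+\kappa z_i^2)<-\rho
\qquad\text{and}\qquad \max_i|z_i|\le1
\end{equation}
\hspace*{1em} on failure, retry with more SGD steps or a larger network, or stop\\
\hspace*{1em} on success, set $f_{t+1}=g$
\end{boxedminipage}
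\end{center}

The test \eqref{eqn:test} is the only quantitative requirement that
\cite{selfie} places on the output of SGD, and we assume no more.

\section{Analysis}

Write the error rate and the exponential loss of $f$ as
\[
\err(f)=\frac{|\{i: y_if(x_i)\le0\}|}{m}\,,\qquad
Z(f)=\frac1m\sum_{i=1}^m e^{-y_if(x_i)}\,.
\]
A \emph{successful run} is a sequence $f_1,\ldots,f_{T+1}$ with
$Z(f_1)\le1$ in which every step passes \eqref{eqn:test}. The
condition on $f_1$ holds for $f_1\equiv0$, and is also assumed in
\cite{selfie}, inside the proof. Without it, our upper bounds are
multiplied by $Z(f_1)$.

To state the rate for $\kappa=\frac12$, define $a\in(0,1)$, $b$ and
$r(\rho)$ by
\[
(1-a)e^a=\frac{5-a^2}{2e}=b\,,\qquad r(\rho)=\frac{1-a^2/2-\rho}{b}\,.
\]
There is exactly one such $a$: the difference of the first two
expressions is positive at $0$, negative at $1$, and has derivative
$a(e^{-1}-e^a)<0$. Since $b<1$, the function $r(\rho)-e^{-\rho}$ is
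strictly decreasing for $\rho\ge0$. Let $\rho_*$ be its positive zero.
Numerically,
\[
a\approx0.41052,\qquad b\approx0.88870,\qquad
r(\rho)\approx1.0304-1.1252\,\rho,\qquad \rho_*\approx0.1535\,.
\]

\begin{theorem}\label{thm:main}
Every successful run, on realizable or unrealizable data, satisfies
the following.
\begin{enumerate}
\item[(a)] If $\kappa=\frac12$, then $\err(f_{T+1})\le r(\rho)^T$.
In particular, $\err(f_{T+1})\le e^{-\rho T}$ for all $\rho\ge\rho_*$.
\item[(b)] If $\kappa\ge e-2$, then
$\err(f_{T+1})\le(1-\rho)^T\le e^{-\rho T}$ for all $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each mistake contributes at least $1/m$ to $Z$, so $\err\le Z$. By the
definition of $D$,
\[
Z(f_{t+1})=Z(f_t)\sum_i D_i\,e^{z_i}\,.
\]
It thus suffices to bound $\sum_iD_ie^{z_i}$ by $r(\rho)$ in (a) and
by $1-\rho$ in (b).

(a) The function $e^{-z}(1-a^2/2+z+z^2/2)$ has derivative
$e^{-z}(a^2-z^2)/2$, so its minimum on $[-1,1]$ is at $-a$ or at $1$.
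It equals $b$ at both points. Hence
\begin{equation}\label{eqn:parabola}
b\,e^z\le1-a^2/2+z+z^2/2\qquad\text{for } |z|\le1\,.
\end{equation}
Average over $D$ and apply \eqref{eqn:test}.

(b) For $|z|\le1$ we have
$e^z\le1+z+z^2\sum_{j\ge2}1/j!\le1+z+\kappa z^2$. Average over $D$ and
apply \eqref{eqn:test}.
\end{proof}

Thus $T\ge\log(1/\epsilon)/\rho$ successful iterations give error at
most $\epsilon$ in case (b), and in case (a) when $\rho\ge\rho_*$. The
original algorithm still converges geometrically whenever $r(\rho)<1$,
that is, for $\rho>\rho_0=1-a^2/2-b\approx0.0270$. At $\rho=0.1$, for
instance, its error is at most $0.918^T$.

The argument of \cite{selfie} uses, in place of
\eqref{eqn:parabola}, the inequality
$\log\sum_iD_ie^{z_i}\le\sum_iD_i(z_i+z_i^2/2)$. To see that this is
false, let $D$ be uniform on seven points and take
\begin{equation}\label{eqn:seven}
z=\left(1,-\tfrac12,-\tfrac12,-\tfrac12,-\tfrac12,-\tfrac12,-\tfrac12\right).
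\end{equation}
The right-hand side is $-3/28<-0.1$, whereas
$\sum_iD_ie^{z_i}=(e+6/\sqrt e)/7>0.908>e^{-0.1}$.

We now show that no other argument can close this gap. In the
constructions below, the $x_i$ are the standard basis of $\reals^m$,
all labels are $+1$, and the networks are linear. A network is then
just its vector of margins, which can be arbitrary, and the all-ones
vector shows that the data are realizable.

\begin{proposition}\label{prop:cycle}
Let $\kappa=\frac12$ and $\rho\le\frac1{40}$. There is an infinite
successful run on three examples, starting at $f_1\equiv0$, with
$\err(f_t)=\frac13$ for all $t\ge2$.
\end{proposition}
\begin{proof}
Take $f_2=(-\frac14,\frac14,\frac34)$, for which the sum in
\eqref{eqn:test} is $-\frac{13}{96}$. At every later step, lower the
largest margin by $1$ and raise the other two by $\frac12$. This
shifts the margins cyclically, so exactly one is always negative. The
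largest margin has weight $p=1/(1+\sqrt e+e)<1/5.36<14/75$, so the sum
in \eqref{eqn:test} is
\[
\frac32\,p-\frac38\,(1-p)=\frac{15p-3}{8}<-\frac1{40}\,.\qedhere
\]
\end{proof}

To reach every $\rho<\rho_*$, we turn a single bad step into a long
bad run. For given $\kappa$ and $\rho$, let $W_T$ be the supremum of
$\err(f_{T+1})$ over all realizable training sets and all successful
runs starting at $f_1\equiv0$.

\begin{lemma}\label{lem:product}
Let $\zeta_1,\ldots,\zeta_k\in[-1,1]$, and put
$\mu=\frac1k\sum_j(\zeta_j+\kappa\zeta_j^2)$,
$R=\frac1k\sum_je^{\zeta_j}$ and $s=\min\{1,R\}$. If $\mu<-\rho$, then
there is $c>0$ such that $W_T\ge c\,s^T$ for all large $T$.
\end{lemma}
\begin{proof}
Repeating the list if necessary, assume $k\ge3$, so that $ks\ge3/e>1$.
Choose $\delta>0$ with $\mu/(1+\delta)<-\rho$. Take one \emph{moving}
example $x_w$ for each word $w\in[k]^T$, and
$N=\lfloor\delta(ks)^T\rfloor$ \emph{idle} examples. Let $f_t$ vanish
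on the idle examples, and set
\[
f_t(x_w)=-\sum_{\tau<t}\zeta_{w_\tau}\,.
\]
At iteration $t$, the margin lost is $\zeta_{w_t}$ on $x_w$ and $0$ on
the idle examples. Before normalization, the idle examples have total
weight $N$, and the moving examples have total weight
$k^TR^{t-1}\ge(ks)^T\ge N/\delta$. So $D$ gives the moving examples
mass at least $1/(1+\delta)$. The weight of $x_w$ does not depend on
$w_t$, so this mass is split equally among the $k$ values of $w_t$.
As $\mu<0$, the sum in \eqref{eqn:test} is at most
$\mu/(1+\delta)<-\rho$, and the run is successful.

Every idle example is a mistake, $m\le(1+\delta)k^T$, and
$N\ge\delta(ks)^T/2$ for large $T$. We can therefore take
$c=\delta/(2+2\delta)$.
\end{proof}

The lemma does not depend on counting a zero margin as a mistake.
Since the first inequality in \eqref{eqn:test} is strict, the idle
margins can be made slightly negative from $t=2$ on. Applied to the
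list \eqref{eqn:seven}, the lemma refutes the bound $e^{-\rho T}$ at
$\rho=0.1$. Two other lists show that both parts of
Theorem~\ref{thm:main} are sharp.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $\kappa=\frac12$ and $\rho\in(0,\frac14)$, then
$\lim_{T\to\infty}W_T^{1/T}=\min\{1,r(\rho)\}$. In particular, if
$\rho<\rho_*$, then $W_T>e^{-\rho T}$ for all large $T$.
\item[(b)] If $0\le\kappa<e-2$, then there is $\rho\in(0,\frac14)$
such that $W_T>e^{-\rho T}$ for all large $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The upper bound follows from Theorem~\ref{thm:main} and
$\err\le1$. For the lower bound, take a list in which a fraction $p$
of the entries equal $1$ and the rest equal $-a$. Then
$\mu=\frac32p-(1-p)(a-a^2/2)$. Since $a-a^2/2>\frac14>\rho$, we can
choose a rational $p\in(0,1)$ that makes $\mu$ smaller than $-\rho$
and arbitrarily close to it. Equality holds in \eqref{eqn:parabola} at
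$1$ and at $-a$, so $R=r(-\mu)$. Lemma~\ref{lem:product} gives
$\liminf_TW_T^{1/T}\ge\min\{1,r(-\mu)\}$. Now let $\mu$ tend to
$-\rho$.

(b) Fix $\gamma$ with $3-e<\gamma<1-\kappa$. Let $\rho=\gamma/k$, and
take the list consisting of one $1$ and $k-1$ copies of $-2/(k-1)$.
Using $e^z\ge1+z$ on these copies,
\[
k\mu=\kappa-1+\frac{4\kappa}{k-1}\,,\qquad
R\ge\frac{e+(k-1)-2}{k}=1-\frac{3-e}{k}\,.
\]
Since $e^{-\rho}=1-\gamma/k+O(k^{-2})$, a large enough $k$ gives
$\rho<\frac14$, $\mu<-\rho$ and $s>e^{-\rho}$. Apply
Lemma~\ref{lem:product}.
\end{proof}

Finally, the test with $\kappa=e-2$ is stricter than the original, so
we check that it can still be passed for every $\rho<\frac14$. This is
the construction of \cite[Lemma~1]{selfie}, with a clipped half step.

\begin{lemma}
Suppose that $\kappa\le1$ and that $y_if^*(x_i)\ge1$ for all $i$. Let
$\sigma(u)=\max\{-1,\min\{1,u\}\}$. Then, for every $f_t$ and every
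$\rho<\frac14$, the network $g=f_t+\frac12\sigma\circ f^*$ passes
\eqref{eqn:test}.
\end{lemma}
\begin{proof}
We have $\sigma(f^*(x_i))=y_i$, so $z_i=-\frac12$ for all $i$. The sum
in \eqref{eqn:test} is $-\frac12+\frac\kappa4\le-\frac14<-\rho$.
\end{proof}

As $\sigma$ can be computed with two rectified linear units, $g$ needs
only a constant number of units beyond those of $f_t$ and $f^*$. As in
\cite{selfie}, the ability of SGD to find such a step remains an
assumption.

\paragraph{Remark:} One can also keep $\kappa=\frac12$ and soften the
weights to $D_i\propto e^{-\frac34y_if_t(x_i)}$. Since
$e^{3/4}<\frac{17}{8}$, the power series gives, for $|z|\le1$,
\[
e^{3z/4}\le1+\tfrac34z+\left(e^{3/4}-\tfrac74\right)z^2
\le1+\tfrac34\left(z+\tfrac12z^2\right).
\]
Jensen's inequality gives $Z(\frac34f_1)\le Z(f_1)^{3/4}\le1$. The
proof of Theorem~\ref{thm:main}, applied to $Z(\frac34f_t)$, then
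yields $\err(f_{T+1})\le e^{-3\rho T/4}$ for every $\rho$.

\end{document}
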